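# On Nonconvergence of Exact Steepest Descent at Essential Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence that obeys the descent conditions of Absil, Mahony and Andrews for a bounded multivariate rational function converges once it has a cluster point, even a singular one. We show that exact line search cannot replace these conditions. For each even $m\ge4$ we construct one bounded rational function of $8m+18$ variables that tends to its supremum at infinity and has an $(m-1)$-sphere of essential singularities. Every nonempty compact connected subset of this sphere is the cluster set of steepest descent from a suitable starting point. Each step stops at the first stationary point of the search ray, which is also the unique global minimizer on the search line. The step sizes are bounded above and away from zero, and the Łojasiewicz inequality holds along the sequence with exponent $1/2$.

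Conversely, for exact searches that never climb on a bounded rational function, a bounded initial sublevel set forces the cluster set to be connected, and in two variables every cluster point is a limit. In three variables we give an explicit bounded rational function, with four removable singularities and unbounded sublevel sets, on which the first-stationary-point rule cycles from an open set of starting points.

## 1. Introduction

Classical analyses of descent methods, such as Curry's [4], show that cluster points are stationary. To show that there is only one cluster point requires more than smoothness. The usual tool, applied to line-search methods by Absil, Mahony and Andrews [1], is the following theorem [9].

**Theorem 1.1 (Łojasiewicz gradient inequality).** *If $f$ is real-analytic near $x^*\in\mathbb R^n$, there are $c>0$ and $\theta\in(0,1/2]$ such that $|f(x)-f(x^*)|^{1-\theta}\le c\|\nabla f(x)\|$ for all $x$ near $x^*$.*

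In [1] it is combined with two conditions on the tail of a sequence $\{x_k\}$:

$$f(x_k)-f(x_{k+1})\ge\sigma\|\nabla f(x_k)\|\,\|x_{k+1}-x_k\|\quad\text{for some }\sigma>0,\tag{A1}$$

$$f(x_k)=f(x_{k+1})\implies x_k=x_{k+1}.\tag{A2}$$

Rates of convergence follow from a third [13]:

$$\|x_{k+1}-x_k\|\ge\kappa\|\nabla f(x_k)\|\quad\text{for some }\kappa>0.\tag{A3}$$

Motivated by ill-posed tensor approximation, McClatchey [11] carried this theory to bounded rational functions. Write such a function in lowest terms as $f=p/q$, and let $\Sigma=\{q=0\}$ be its set of *singularities*. A singularity is *essential* if $f$ has no limit there. Theorems 1.2 and 1.3 of [11] need the gradient inequality only at the iterates near a cluster point:

$$|f(x_k)-L|^{1-\theta}\le c\|\nabla f(x_k)\|,\qquad L=\lim_{k\to\infty} f(x_k).\tag{Ł}$$

Under (A1), (A2) and (Ł) the cluster point is the limit, even if it lies in $\Sigma$. If also (A3) holds and $\theta=1/2$, the convergence is linear.

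McClatchey proves (Ł) under a restriction on the directions of approach. A theorem of Kurdyka [8] removes that restriction. It states that a positive differentiable semialgebraic function $h$ on a bounded open set satisfies $h^{1-\theta}\le c\|\nabla h\|$ wherever $h$ is small enough, and it applies to $h=f-L$. Thus (A1) and (A2) alone suffice for bounded rational functions.

It remains to ask whether (A1) is needed. Armijo's rule enforces it, but exact line search, which seeks the best step, need not.

**Definition 1.2.** Let $f$ be a bounded rational function. An *exact descent sequence* is an infinite sequence in $\mathbb R^n\setminus\Sigma$ with $\nabla f(x_k)\ne0$ and $x_{k+1}=x_k-\alpha_k\nabla f(x_k)$, $\alpha_k>0$, such that $\varphi_k(t)=f(x_k+t(x_{k+1}-x_k))$ satisfies

$$\varphi_k\text{ is nonincreasing on }[0,1],\qquad \varphi_k'(1)=0 .$$

If the line meets $\Sigma$, the bounded univariate rational function $\varphi_k$ is extended by continuity.

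The definition covers Curry's rule, which stops at the first stationary point, and the rule that stops at the first local minimizer. The values $f(x_k)$ decrease strictly, so (A2) always holds.

Exact line search is known to fail on other classes of functions. Gonzaga [7] gave a differentiable convex example with four cluster points, and Bolte and Pauwels [2, Corollary 6] gave nonconvergent sequences for convex functions of any finite smoothness. These examples are planar, and Theorem 1.4(c) below shows that no bounded rational function of two variables behaves in this way.

Our main result is that in higher dimensions a single rational function produces all cluster sets of a large class. A *continuum* is a nonempty compact connected set. We write $a\asymp b$ if $a/b$ stays between two positive constants.

**Theorem 1.3.** *Let $m\ge4$ be even, let $S$ be the unit sphere of $\mathbb R^m$, and let $n=8m+18$. There is a rational function $f$ on $\mathbb R^n$ such that $0\le f\le1$, $f(x)\to1$ as $\|x\|\to\infty$, and every point of $S\times\{0\}$ is an essential singularity. For every continuum $K\subset S$, this function has an exact descent sequence with the following properties.*

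1. *Its set of cluster points is $K\times\{0\}$.*
2. *No search line meets $\Sigma$. Moreover $\varphi_k'<0$ on $[0,1)$, and $\varphi_k(t)>\varphi_k(1)$ for every real $t\ne1$.*
3. *As $k\to\infty$, $\alpha_k\asymp1$ and $f(x_k)\asymp\|\nabla f(x_k)\|^2\asymp1/k$.*

By property 2, the local and global versions of exact line search generate the same sequence. By property 3, it satisfies (A2), (A3) and (Ł) with $\theta=1/2$. These are all the hypotheses for linear convergence in [11] except (A1).

The next theorem limits what any such example can do.

**Theorem 1.4.** *Let $\{x_k\}$ be an exact descent sequence for a bounded rational function $f$ on $\mathbb R^n$.*

*(a) A cluster point outside $\Sigma$ is the limit of the sequence.*

*(b) If $\{f\le f(x_0)\}$ is bounded, then $\|x_{k+1}-x_k\|\to0$ and the cluster set is a continuum. If in addition $\Sigma$ is finite, the sequence converges.*

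*(c) If $n=2$, every cluster point is the limit of the sequence.*

Neither the boundedness in (b) nor the dimension in (c) can be dropped, even for generic starting points.

**Theorem 1.5.** *For each $r\in\mathbb N$ there is a bounded rational function on $\mathbb R^3$ that has exactly four singularities and extends to a $C^r$ function, with the following property. From each point of a nonempty open set, steepest descent with Curry's rule produces a bounded sequence whose cluster points are the four singularities.*

**Remark 1.6.** Theorems 1.3 and 1.4(b) give a classification. Consider all exact descent sequences of bounded rational functions, in all dimensions, with bounded initial sublevel set. Up to homeomorphism, their cluster sets are precisely the continua that embed in a Euclidean space. The starting points in Theorem 1.3 are specially chosen, and we claim stability only in Theorem 1.5.

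The paper is arranged as follows.

- Section 2 constructs the function of Theorem 1.3.
- Sections 3.1 and 3.2 prove Theorem 1.4.
- Section 3.3 gives the function of Theorem 1.5, which is analyzed in Appendix A.
- Section 3.4 discusses tensor approximation.

## 2. On the failure of (A1)

We choose the iterates first and fit a function to them afterwards, as in the counterexamples of [2, 5, 10]. Rationality creates two obstacles.

First, a rational function cannot be fitted to infinitely many unrelated data. We therefore place the iterates on six rationally parameterized manifolds. The set $K$ is encoded in the starting point, as an itinerary of an expanding map of the circle.

Second, values and gradients cannot be prescribed independently on a manifold. Our values will depend only on a parameter $\ell$, so each step must be normal to the sets on which $\ell$ is constant. This appears to forbid motion along $S$. We use an auxiliary vector of length $\ell$, whose contribution to the normality condition cancels that of a displacement of order $\ell^2$ along $S$. This is a discrete form of holonomy. The parameter decreases so slowly that the displacements are not summable.

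### 2.1. A rational recurrence can follow any continuum

Define

$$T(\ell)=\ell\,\frac{1+\ell^2}{1+2\ell^2},\qquad \vartheta(\ell)=2\arctan\ell^2,$$

so that $\cos\vartheta=\frac{1-\ell^4}{1+\ell^4}$ and $\sin\vartheta=\frac{2\ell^2}{1+\ell^4}$. We have $|\ell|/2\le|T(\ell)|\le|\ell|$ and $T(\ell)=\ell-\ell^3+O(\ell^5)$. Also,

$$\frac{\ell\,T'(\ell)}{T(\ell)}=\frac{1+\ell^2+2\ell^4}{1+3\ell^2+2\ell^4}\ge\frac12 .\tag{2.1}$$

If $\ell_0>0$ and $\ell_{i+1}=T(\ell_i)$, then $\ell_i\downarrow0$ and $\ell_{i+1}^{-2}-\ell_i^{-2}\to2$. Hence $\ell_i^2\sim1/(2i)$, and the angles $\vartheta_i=\vartheta(\ell_i)$ decrease to zero with $\sum\vartheta_i=\infty$.

Call a rational function *regular* if it has no real singularity. Let $\mathbb S^1$ be the unit circle in $\mathbb C=\mathbb R^2$.

**Lemma 2.1.** *There are an integer $D\ge1$ and a regular map $J$ from $\mathbb R^2$ to the skew-symmetric orthogonal $m\times m$ matrices with the following property. For every $\zeta'\in\mathbb S^1$ and every orthonormal pair $y,\tau\in\mathbb R^m$, some $\zeta$ with $\zeta^D=\zeta'$ satisfies $\|J(\zeta)y-\tau\|\le1/4$.*

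*Proof.* Since $m$ is even, there is a skew-symmetric orthogonal matrix $J_0$. The Cayley transforms $(I-H)(I+H)^{-1}$ of skew-symmetric matrices $H$ are dense in $SO(m)$. Choose finitely many $H$ whose transforms are $1/16$-dense in the operator norm. Interpolate them at distinct points of $[-1,1]$ by a polynomial $H(a)$ with skew-symmetric coefficients.

Let $O(\zeta)$ be the Cayley transform of $H(\operatorname{Re}\zeta)$, and put $J=OJ_0O^{\mathsf T}$. By uniform continuity, for large $D$ each set $\{O(\zeta):\zeta^D=\zeta'\}$ is $1/8$-dense in $SO(m)$.

As $m\ge3$, the group $SO(m)$ is transitive on orthonormal pairs. So $O_1J_0O_1^{\mathsf T}y=\tau$ for some $O_1\in SO(m)$. Take a root $\zeta$ with $\|O(\zeta)-O_1\|\le1/8$. ∎

For a *state* $\xi=(\ell,y,\zeta)$ define

$$\xi^+=(\ell^+,y^+,\zeta^+)=\big(T(\ell),\ \cos\vartheta(\ell)\,y+\sin\vartheta(\ell)\,J(\zeta)y,\ \zeta^D\big).\tag{2.2}$$

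This map is regular on $\mathbb R^{m+3}$ and preserves $\mathcal M=(0,\infty)\times S\times\mathbb S^1$.

**Lemma 2.2.** *For every continuum $K\subset S$ and every $\ell_0>0$, there is an orbit $\xi_i=(\ell_i,y_i,\zeta_i)$ of (2.2) in $\mathcal M$ such that the cluster set of $\{y_i\}$ is $K$.*

*Proof.* Let $\operatorname{dist}$ be geodesic distance on $S$, and fix a base point in $K$. Since $K$ is compact and connected, for each $N\ge1$ it contains a finite chain that starts and ends at the base point, has gaps below $1/N$, and is $1/N$-dense in $K$. Join consecutive points by shortest arcs and concatenate these loops for $N=1,2,\dots$.

Because $\sum\vartheta_i=\infty$, we can traverse the resulting path, visiting every chain point, by a sequence $a_i$ with $\operatorname{dist}(a_i,a_{i+1})\le\vartheta_i/2$. Its cluster set is $K$. It therefore suffices to find an orbit with

$$\operatorname{dist}(y_i,a_i)\le\tfrac32\vartheta_i\quad\text{for all }i.\tag{2.3}$$

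We first obtain (2.3) for $i\le I$, working backward from $y_I=a_I$ and $\zeta_I=1$. Suppose that (2.3) holds at $i+1$. Then $a_i=\cos\psi\,y_{i+1}+\sin\psi\,\tau$ for a unit vector $\tau\perp y_{i+1}$ and some $\psi\in[0,2\vartheta_i]$. By Lemma 2.1, choose a $D$th root $\zeta_i$ of $\zeta_{i+1}$ with $\|J(\zeta_i)y_{i+1}+\tau\|\le1/4$, and put

$$y_i=\cos\vartheta_i\,y_{i+1}-\sin\vartheta_i\,J(\zeta_i)y_{i+1}.$$

Then $\xi_i^+=\xi_{i+1}$, since $J^2=-I$. The point $y_i$ is within Euclidean distance $\vartheta_i/4$, hence within geodesic distance $\vartheta_i/2$, of $\cos\vartheta_i\,y_{i+1}+\sin\vartheta_i\,\tau$. Thus

$$\operatorname{dist}(y_i,a_i)\le|\psi-\vartheta_i|+\tfrac12\vartheta_i\le\tfrac32\vartheta_i.$$

The pairs $(y_0,\zeta_0)$ for which (2.3) holds up to time $I$ therefore form a nonempty compact set. These sets decrease with $I$, so they have a common point. ∎

### 2.2. The recurrence is traced by a right-angled polygon

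Write the points of $\mathbb R^n$ as $x=(v,w,X_0,\dots,X_5)$, where $v,w\in\mathbb R^m$ and

$$X_j=(z_j,Y_j,Z_j)\in\mathbb R\times\mathbb R^m\times\mathbb R^2.$$

Block indices are taken modulo 6. For a state $\xi$ put

$$B=\ell\,(1,y,\zeta),\qquad B^+=\ell^+(1,y^+,\zeta^+),\qquad w^*=-\frac{2\ell}{1+\ell^4}J(\zeta)y .$$

Define regular maps $\gamma_j:\mathbb R^{m+3}\to\mathbb R^n$ by the following table.

| | $v$ | $w$ | $X_0$ | $X_1$ | $X_2$ | $X_3$ | $X_4$ | $X_5$ |
|---|---|---|---|---|---|---|---|---|
| $\gamma_0$ | $y$ | $0$ | $B$ | $B$ | $0$ | $0$ | $0$ | $0$ |
| $\gamma_1$ | $y$ | $\ell y$ | $0$ | $B$ | $B$ | $0$ | $0$ | $0$ |
| $\gamma_2$ | $y$ | $\ell y$ | $0$ | $0$ | $B$ | $B$ | $0$ | $0$ |
| $\gamma_3$ | $y^+$ | $w^*$ | $0$ | $0$ | $0$ | $B$ | $B$ | $0$ |
| $\gamma_4$ | $y^+$ | $w^*$ | $0$ | $0$ | $0$ | $0$ | $B$ | $B$ |
| $\gamma_5$ | $y^+$ | $0$ | $B^+$ | $0$ | $0$ | $0$ | $0$ | $B$ |
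| $\gamma_6$ | $y^+$ | $0$ | $B^+$ | $B^+$ | $0$ | $0$ | $0$ | $0$ |

Thus $\gamma_6(\xi)=\gamma_0(\xi^+)$. For $0\le j\le5$ let $d_j=\gamma_{j+1}-\gamma_j$. This step empties $X_j$, holds $X_{j+1}$ fixed, and fills $X_{j+2}$. All asymptotic estimates below are for $\ell\downarrow0$, uniformly in $(y,\zeta)\in S\times\mathbb S^1$.

**Lemma 2.3.** *Consecutive steps are orthogonal, including $d_5(\xi)$ and $d_0(\xi^+)$, and $\|d_j\|\asymp\ell$. There are rational functions $\lambda_j(\ell)\asymp\ell$ such that, as differential forms on $\mathcal M$,*

$$\langle d_j,\mathrm d\gamma_j\rangle=-\lambda_j(\ell)\,\mathrm d\ell.\tag{2.4}$$

*Proof.* Even steps change only $v,w,X_0,X_2,X_4$, and odd steps change only $X_1,X_3,X_5$. This gives orthogonality. The size of $d_j$ can be read from the table.

In (2.4), the block $X_j$ contributes $-\langle B,\mathrm dB\rangle=-3\ell\,\mathrm d\ell$, because $\|B\|^2=3\ell^2$. Any coordinate that stays fixed, or that vanishes identically on $\gamma_j$, contributes nothing. So $\lambda_j=3\ell$ unless $j$ is 2 or 4.

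For $j=2$, use $\langle y,\mathrm dy\rangle=0$, $Jy\perp y$ and $\ell w^*=-\sin\vartheta\,Jy$. The coordinates $v$ and $w$ contribute

$$\begin{aligned}
\langle y^+-y,\mathrm dy\rangle&=\sin\vartheta\,\langle Jy,\mathrm dy\rangle,\\
\langle w^*-\ell y,\ y\,\mathrm d\ell+\ell\,\mathrm dy\rangle&=-\ell\,\mathrm d\ell-\sin\vartheta\,\langle Jy,\mathrm dy\rangle .
\end{aligned}$$

The terms in $\mathrm dy$ cancel, and $\lambda_2=4\ell$.

For $j=4$, the coordinate $w$ contributes $-\frac12\mathrm d\|w^*\|^2$. Hence $\lambda_4=3\ell+4\ell(1-3\ell^4)/(1+\ell^4)^3$. ∎

Next we recover the state from a point of the polygon. Let $e_j=z_{j+1}$ for $j\ne4$, and let $e_4=T(z_5)$. Define

$$\hat\xi_j(x)=\left(\frac{z_je_j}{e_j-z_{j+2}},\ \frac{2z_jY_j}{z_j^2+\|Y_j\|^2},\ \frac{2z_jZ_j}{z_j^2+\|Z_j\|^2}\right),$$

$$r_j(x)=(e_j-z_{j+2})\,(z_j^2+\|Y_j\|^2)\,(z_j^2+\|Z_j\|^2).$$

Both $r_j$ and $r_j\hat\xi_j$ are regular. The second and third components of $\hat\xi_j$ have norm at most 1.

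**Lemma 2.4.** *Let $\xi\in\mathcal M$ and $x(t)=\gamma_j(\xi)+t\,d_j(\xi)$ for $t\in\mathbb R$. Along this line:*

1. *$r_i=0$ for $i\not\equiv j,j+1\pmod 6$.*
2. *$r_j$ is a positive multiple of $(1-t)^5$, and $\hat\xi_j=\xi$ for $t\ne1$.*
3. *$r_{j+1}$ is a positive multiple of $t$, or of $T(t\ell)$ when $j=3$. For $t\ne0$ we have $\hat\xi_{j+1}=\xi$ if $j<5$, and $\hat\xi_0=\xi^+$ if $j=5$.*

*Furthermore, the derivative of $\hat\xi_j$ at $\gamma_j(\xi)$ takes its values in the tangent space $T_\xi\mathcal M$.*

*Proof.* On the line, $X_j=(1-t)B$, the block $X_{j+1}$ is constant, $z_{j+2}=te_j$, and $X_{j+3}=X_{j+4}=X_{j+5}=0$. In particular $e_{j+2}-z_{j+4}=0$. Substitution gives the three statements.

At $\gamma_j(\xi)$ the norms of the last two components of $\hat\xi_j$ attain their maximum value 1. Their derivatives therefore vanish, which is the final claim. ∎

### 2.3. A rational function generates the polygon

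The values to be assigned to the vertices are

$$F_j(\ell)=\ell^2-j\,\delta(\ell)\quad(0\le j\le6),\qquad \delta(\ell)=\frac{\ell^2-T(\ell)^2}{6}.$$

Then $F_6(\ell)=F_0(\ell^+)$. For every real $\ell$ we have $\delta\ge0$ and $F_j\ge\ell^2/4$. Put $\mu_j=F_j'/\lambda_j$. As $\ell\downarrow0$, we have $\delta\asymp\ell^4$ and $\mu_j\asymp1$.

For $0\le j\le5$ define

$$u_j(\xi,x)=\frac{\mu_j(\ell)}{\delta(\ell)}\,\langle d_j(\xi),\,x-\gamma_j(\xi)\rangle,$$

$$\Phi_j(\xi,x)=F_{j+1}(\ell)+\frac{\delta(\ell)}{1+u_j+u_j^2}+\|x-\gamma_j(\xi)\|^{10}.\tag{2.5}$$

The middle term makes a steep but shallow drop at the beginning of step $j$. This is what violates (A1). The last term will bound the sublevel sets.

We blend the functions $\Phi_j(\hat\xi_j(x),x)$ with rational weights, in the manner of Shepard interpolation [14]. Clear denominators in (2.5) to write $\Phi_j=P_j/Q_j$, where $P_j$ and $Q_j$ are polynomials and

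$$Q_j=C_j(\xi)^2\,(1+u_j+u_j^2).$$

The polynomial $C_j$ can be taken to be a product of nonzero polynomials in $\ell$ and denominators of $J$. It therefore does not vanish for small $\ell>0$. Both $P_j$ and $Q_j$ are nonnegative.

Fix an even integer $M\ge4$ that exceeds the degrees of all $P_j,Q_j$ by at least 2, and set

$$\pi_j(x)=r_j^M\,P_j(\hat\xi_j(x),x),\qquad \omega_j(x)=r_j^M\,Q_j(\hat\xi_j(x),x).$$

Each of these is nonnegative and equals $r_j^2$ times a regular function. Finally, define

$$g=\frac{\sum_{j=0}^5\pi_j}{\sum_{j=0}^5\omega_j},\qquad f=\frac{g}{1+g}.\tag{2.6}$$

Then $0\le f\le1$, and $f$ does not depend on $K$.

**Lemma 2.5.** *$f(x)\to1$ as $\|x\|\to\infty$.*

*Proof.* Fix $C>0$. Suppose that $\Phi_j(\xi,x)\le C$, with $\|y\|\le1$ and $|\zeta|\le1$. All three terms of (2.5) are nonnegative, so $\ell^2\le4C$ and $\|x-\gamma_j(\xi)\|^{10}\le C$. As $\gamma_j$ is continuous, $\|x\|\le R$ for some $R$ depending only on $C$.

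Consequently $P_j\ge CQ_j$ whenever $\|x\|>R$, $\|y\|\le1$ and $|\zeta|\le1$. This holds first where $C_j\ne0$, and then everywhere by continuity. Hence $\pi_j\ge C\omega_j$ for $\|x\|>R$, and $f\ge C/(1+C)$ there. ∎

**Proposition 2.6.** *Let $\xi\in\mathcal M$ with $\ell$ sufficiently small, and let $x(t)=\gamma_j(\xi)+t\,d_j(\xi)$. Then $\sum\omega_i>0$ on this whole line, and:*

1. *$g(x(0))=F_j(\ell)$ and $\nabla g(x(0))=-\mu_j(\ell)\,d_j(\xi)$.*
2. *$\frac{d}{dt}g(x(t))<0$ for $0\le t<1$.*
3. *$g(x(t))>g(x(1))$ for every real $t\ne1$.*

*Proof.* Put $\nu=\mu_j\|d_j\|^2/\delta$, so that $\nu\asymp\ell^{-2}$. When $j=5$, read $u_{j+1}$, $\pi_{j+1}$ and $\omega_{j+1}$ with index 0 and state $\xi^+$.

Along the line, $u_j=\nu t$, while $u_{j+1}=0$ by orthogonality. By Lemma 2.4, all $\omega_i$ and $\pi_i$ with $i\not\equiv j,j+1$ vanish, and

$$\omega_j=c\,(1-t)^{5M}(1+\nu t+\nu^2t^2),\qquad \omega_{j+1}=c'\,r_{j+1}^M,\tag{2.7}$$

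with $c,c'>0$ independent of $t$. The first weight vanishes only at $t=1$ and the second only at $t=0$. Their sum is positive.

*Statement 1.* At $x(0)$, every $r_i$ with $i\ne j$ vanishes, so $\pi_i$ and $\omega_i$ vanish to second order. Thus $g$ has the same value and gradient there as $\Phi_j(\hat\xi_j(x),x)$.

At $x=\gamma_j(\xi)$ we have $\Phi_j=F_j$ and $\nabla_x\Phi_j=-\mu_jd_j$. By (2.4), the differential of $\Phi_j$ in $\xi$, restricted to $T_\xi\mathcal M$, is

$$F_j'\,\mathrm d\ell+\mu_j\langle d_j,\mathrm d\gamma_j\rangle=(F_j'-\mu_j\lambda_j)\,\mathrm d\ell=0 .$$

The chain rule and the final claim of Lemma 2.4 give statement 1.

*Statement 3.* Let $\chi=\omega_{j+1}/(\omega_j+\omega_{j+1})$. Then

$$g(x(t))=F_{j+1}(\ell)+(1-\chi)\,\psi_0+\chi\,\psi_1,\tag{2.8}$$

where

$$\psi_0(t)=\frac{\delta}{1+\nu t+\nu^2t^2}+\|d_j\|^{10}t^{10},\qquad \psi_1(t)=\|d_j\|^{10}(1-t)^{10}.$$

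At $t=1$ the right side of (2.8) equals $F_{j+1}(\ell)$. For $t\ne1$ it is larger, since $0\le\chi<1$, $\psi_0>0$ and $\psi_1\ge0$.

*Statement 2.* For $0<t<1$, equations (2.1) and (2.7) give

$$\frac{d}{dt}\log\frac{\omega_{j+1}}{\omega_j}\ge\frac{M}{2t}+\frac{5M}{1-t}-\frac2t>0 .$$

Hence $\chi'\ge0$ on $[0,1]$. On the same interval, $\psi_1'\le0$ and

$$\psi_0-\psi_1\ge\frac{\delta}{(1+\nu)^2}-\|d_j\|^{10},\qquad
\psi_0'\le-\frac{\delta\nu}{(1+\nu)^3}+10\|d_j\|^{10}.$$

Both fractions are $\asymp\ell^8$, whereas $\|d_j\|^{10}\asymp\ell^{10}$. So $\psi_0>\psi_1$ and $\psi_0'<0$ for small $\ell$. The derivative of (2.8) is

$$(1-\chi)\psi_0'+\chi\psi_1'-\chi'(\psi_0-\psi_1),$$

which is therefore negative on $[0,1)$. ∎

*Proof of Theorem 1.3.* Take $f$ from (2.6). Its behavior at infinity is Lemma 2.5. Choose $\ell_0$ so small that Proposition 2.6 and the estimates above apply for all $\ell\le\ell_0$. Given $K$, take the orbit $\{\xi_i\}$ of Lemma 2.2, and put

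$$x_{6i+j}=\gamma_j(\xi_i),\qquad 0\le j\le5.$$

Since $\nabla f=\nabla g/(1+g)^2$, Proposition 2.6 shows that this is an exact descent sequence with property 2. Its step sizes are $\alpha_k=(1+F_j)^2/\mu_j\asymp1$. Also $f(x_k)\asymp\ell_i^2$, $\|\nabla f(x_k)\|\asymp\ell_i$ and $\ell_i^2\asymp1/k$, which is property 3. The coordinate $v$ of $x_k$ is $y_i$ or $y_{i+1}$, and all other coordinates tend to zero. This is property 1.

It remains to show that $(y,0)$ is an essential singularity for each $y\in S$. As $\ell\downarrow0$, the points $\gamma_0(\ell,y,1)$ tend to $(y,0)$, and $g\to0$ along them. Now take $\gamma_0(\ell,-y,1)$ and replace its coordinate $v$ by $y$. These points also tend to $(y,0)$. At them only $r_0$ is nonzero, so $g=\Phi_0\ge\|2y\|^{10}=2^{10}$. Thus $f$ has no limit at $(y,0)$. ∎

## 3. Convergence theorems, an example, and implications

Throughout this section $f=p/q$ is bounded, $\{x_k\}$ is an exact descent sequence, and $L=\lim f(x_k)$.

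### 3.1. Nonsingular cluster points and bounded sublevel sets

Away from $\Sigma$, a rational function cannot make the abrupt drop used in (2.5). This follows from Markov's inequality [3]: a polynomial $P$ of degree at most $N$ satisfies $|P'(0)|\le 2N^2h^{-1}\max_{[0,h]}|P|$.

**Lemma 3.1.** *Let $x^*\notin\Sigma$. For every small $h_0>0$ there is $\sigma>0$ with the following property. Suppose that $\|x-x^*\|\le h_0$, that $x'=x-\alpha\nabla f(x)\ne x$ with $\alpha>0$, and that $f$ is nonincreasing on the segment from $x$ to $x'$. Then*

$$f(x)-f(x')\ge\sigma\|\nabla f(x)\|\min\{h_0,\|x'-x\|\}.$$

*Proof.* Let $0<q_-\le|q|\le q_+$ on the ball of radius $2h_0$ about $x^*$, and let $N$ bound the degrees of $p$ and $q$. Let $e$ be the unit direction of the step, and put $h=\min\{h_0,\|x'-x\|\}$. The polynomial

$$P(s)=p(x+se)-f(x)\,q(x+se)$$

satisfies $|P|\le q_+(f(x)-f(x'))$ on $[0,h]$ and $|P'(0)|\ge q_-\|\nabla f(x)\|$. Markov's inequality gives the claim with $\sigma=q_-/(2N^2q_+)$. ∎

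*Proof of Theorem 1.4(a).* With Lemma 3.1 in hand, we follow the argument of [1]. Let $x^*\notin\Sigma$ be a cluster point, so that $f(x^*)=L$, and put $E_k=f(x_k)-L>0$. For small $h_0$ and $\|x_k-x^*\|\le h_0$, Lemma 3.1, Theorem 1.1 and the concavity of $E^\theta$ give

$$\min\{h_0,\|x_{k+1}-x_k\|\}\le\frac{c}{\sigma}E_k^{\theta-1}(E_k-E_{k+1})\le\frac{c}{\sigma\theta}\big(E_k^\theta-E_{k+1}^\theta\big).\tag{3.1}$$

Given $0<\varepsilon<h_0$, choose $k$ with $\|x_k-x^*\|<\varepsilon/2$ and $cE_k^\theta/(\sigma\theta)<\varepsilon/2$. From then on the right side of (3.1) is below $h_0$, so it bounds the step length. Telescoping and induction keep all later iterates within $\varepsilon$ of $x^*$. ∎

*Proof of Theorem 1.4(b).* Suppose that infinitely many steps have length at least $h>0$, and let $e_k$ be their unit directions. Put $c_k=\max_{s\in[0,h]}|q(x_k+se_k)|>0$, and define

$$Q_k(s)=\frac{q(x_k+se_k)}{c_k},\qquad P_k(s)=\frac{(p-Lq)(x_k+se_k)}{c_k}.$$

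These polynomials have bounded degree, and $|P_k|\le f(x_k)-L$ on $[0,h]$. Along a subsequence, therefore, $P_k\to0$ and $Q_k\to Q\ne0$ coefficientwise.

Choose $s$ larger than the diameter of $\{f\le f(x_0)\}$, with $Q(s)\ne0$. Then $f(x_k+se_k)\to L<f(x_0)$. So both $x_k$ and $x_k+se_k$ eventually lie in that set, a contradiction.

A bounded sequence whose steps tend to zero has a continuum as its cluster set [12]. By part (a), this continuum is a single point or lies in $\Sigma$. If $\Sigma$ is finite, it is a single point in either case. ∎

### 3.2. Convergence in the plane

*Proof of Theorem 1.4(c).* Boundedness gives $|p|\le C|q|$ on $\mathbb R^2$. So $\Sigma\subset\{p=q=0\}$, which is finite because $p$ and $q$ are coprime.

Consecutive steps are orthogonal. Rotate the coordinates $(a,b)$ so that even steps are horizontal and odd steps are vertical, and write $x_k=(a_k,b_k)$. Neither $f_a$ nor $f_b$ vanishes identically. Each statement below about horizontal steps has a vertical counterpart.

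*Step 1: every late step heads toward one of finitely many targets.* The even iterates lie in

$$\Gamma=\{x\notin\Sigma:\ f_b(x)=0,\ f_a(x)\ne0\},$$

a semialgebraic set of dimension at most one. Apply $C^1$ cell decomposition [6] to $\{(f(x),x):x\in\Gamma\}$. For some $\varepsilon>0$, it covers $\Gamma\cap\{L<f<L+\varepsilon\}$ by finitely many $C^1$ curves $(a(s),b(s))$ in $\Gamma$, parameterized by the value $s\in(L,L+\varepsilon)$ of $f$.

Differentiating $f(a(s),b(s))=s$ gives $f_a\,a'=1$. So $a(s)$ is strictly monotone and has a limit $\bar a\in[-\infty,\infty]$ as $s\downarrow L$. Moreover, $-f_a$ has the sign of $\bar a-a(s)$.

For large even $k$, the point $x_k$ lies on one of these curves. Call its limit $\bar a$ the *target* of step $k$. Then $a_k$ differs from the target, and the step heads toward it. As $k\to\infty$, the distance in $[-\infty,\infty]$ from $a_k$ to its target tends to zero.

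*Step 2: a sequence with a cluster point is bounded.* Choose $R\ge1$ exceeding the absolute value of every finite target by at least 1. If $k$ is large and even and $|a_k|>R$, the target is infinite and has the sign of $a_k$. Hence $|a_{k+1}|>|a_k|$. Odd steps do not change $a_k$. So if $\{a_k\}$ is unbounded, then $|a_k|\to\infty$ and there is no cluster point. The same holds for $\{b_k\}$.

*Step 3: level lines are barriers.* Suppose that the sequence has a cluster point but does not converge. By part (a), its cluster set $\Omega$ lies in $\Sigma$, so it is finite. By Step 2 it has at least two points.

Let $P_k$ be the point of $\Omega$ nearest to $x_k$, so that $x_k-P_k\to0$. Call a pair $(P,Q)$ with $P\ne Q$ an *edge* if it equals $(P_k,P_{k+1})$ infinitely often. For large $k$, every change of $P_k$ is along an edge. Each edge is horizontal or vertical.

On step $k$, the values of $f$ lie between $f(x_{k+1})$ and $f(x_k)$. In the limit, $f=L$ at the nonsingular points of each edge. By rationality, the same holds on the whole line through the edge. Call any line with this property a *level line*.

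Only finitely many steps meet $\Sigma$. Indeed, such a step lies on one of finitely many lines and ends at a stationary point of the nonconstant restriction of $f$ to that line. There are finitely many such points, and the iterates are distinct. Thus a tail of the polygonal path avoids $\Sigma$ and has $f>L$. It meets no level line.

*Step 4: the path can neither turn nor reverse.* Let $(P,Q)$ be a horizontal edge. A late step along it has the first coordinate of $P$ as its target. It heads toward that target and ends near $Q$, so it crosses the vertical line through $P$. That line is therefore not a level line, and no vertical edge begins or ends at $P$.

By this and its vertical counterpart, successive edges have the same orientation. We may suppose that all edges are horizontal. Then $\Omega$ lies on one level line $b=b_*$, and the tail of the path lies on one side of it, say $b>b_*$.

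Choose $a_*$ strictly between the first coordinates of two points of $\Omega$. By avoiding finitely many values, we may assume that the line $a=a_*$ misses $\Sigma$ and that $f_a(a_*,\cdot)\not\equiv0$. Then $f_a(a_*,b)$ has a fixed nonzero sign for $b>b_*$ close to $b_*$. But horizontal steps cross this line infinitely often in both directions, at heights tending to $b_*$, and $f$ is nonincreasing along each of them. This is a contradiction. ∎

### 3.3. Example: a stable cycle in three variables

A third coordinate lets the path pass above the level lines. In coordinates $(a,b,z)$, let $R(a,b,z)=(b-1,-a,z)$. This quarter turn permutes the vertices of the square $[-1,0]\times[0,1]\times\{0\}$. Put

$$\rho=\frac{U^2}{U^2+W^2+H},\qquad U=b+\tfrac{8}{33}z^2,\quad W=a+\tfrac18z^2,\quad H=\big(\tfrac5{33}z^2\big)^2,$$

$$g=z\Big(\frac{261}{50}-\sum_{j=0}^3\rho\circ R^j\Big),\qquad f=\frac{g^{2r+2}}{1+g^{2r+2}}.\tag{3.2}$$

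This is the function of Theorem 1.5. The iterates run around the square, and their height $z$ is asymptotically halved at each step. The constants make the linearization of the rescaled step map nilpotent in the remaining variables, which gives stability. Appendix A contains the proof.

Here each step ends at a strict local minimizer along the ray. It is not the global one, because the ray later meets the plane $z=0$, on which $f$ vanishes.

### 3.4. Implications for tensor approximation

The objective proposed in [11] for approximating a tensor $\mathcal T$ by a multilinear model $\tau(x)$ is

$$\hat f(x)=\|\mathcal T\|^2-\frac{\langle\tau(x),\mathcal T\rangle^2}{\|\tau(x)\|^2}.$$

It is bounded, rational and homogeneous of degree zero.

**Proposition 3.2.** *Let $\{x_k\}$ be an exact descent sequence for a bounded rational function that is homogeneous of degree zero. If $u_k=x_k/\|x_k\|$ has a cluster point outside $\Sigma$, then $u_k$ converges to it.*

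*Proof.* By homogeneity, the segment from $u_k$ to $x_{k+1}/\|x_k\|$ is a gradient step along which $f$ is nonincreasing. Its length is at least $\frac12\|u_{k+1}-u_k\|$, by [11, Lemma 3.1]. Lemma 3.1 above then gives (3.1) with $\frac12\|u_{k+1}-u_k\|$ in place of $\|x_{k+1}-x_k\|$, and the same telescoping argument applies. ∎

So an exact descent sequence for $\hat f$ can fail to converge in direction only if $\tau(u_k)\to0$. Our examples are not tensor objectives, and they do not show that this failure occurs. They do show that boundedness and rationality alone cannot guarantee the convergence of exact line search.

## 4. Concluding remarks

For bounded rational functions, the restriction in [11] on directions of approach can be dropped, but (A1) cannot be replaced by exact line search in dimension three or more. Without (A1), every continuum in a Euclidean space occurs up to homeomorphism as a cluster set. This happens even with a bounded sublevel set, step sizes of order one, and exponent $1/2$ in (Ł). When $K$ is a point in Theorem 1.3, the sequence converges, but its steps have length $\asymp k^{-1/2}$. So the linear rate also depends on (A1).

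We do not know the least dimension in which convergence can fail with a bounded sublevel set, or whether that failure can occur from an open set of starting points.

## References

1. P.-A. Absil, R. Mahony and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim. 16 (2005), 531–547.
2. J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program. 195 (2022), 553–603. Numbering follows arXiv:2001.07999.
3. P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.
4. H. B. Curry, *The method of steepest descent for non-linear minimization problems*, Quart. Appl. Math. 2 (1944), 258–261.
5. Y.-H. Dai, *A perfect example for the BFGS method*, Math. Program. 138 (2013), 501–530.
6. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
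7. C. C. Gonzaga, *Two facts on the convergence of the Cauchy algorithm*, J. Optim. Theory Appl. 107 (2000), 591–600.
8. K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier 48 (1998), 769–783.
9. S. Łojasiewicz, *Ensembles semi-analytiques*, IHES notes, 1965.
10. W. F. Mascarenhas, *The divergence of the BFGS and Gauss Newton methods*, Math. Program. 147 (2014), 253–276.
11. N. J. McClatchey, *On convergence to essential singularities*, arXiv:1801.01610, 2018.
12. A. M. Ostrowski, *Solution of Equations and Systems of Equations*, 2nd ed., Academic Press, 1966.
13. R. Schneider and A. Uschmajew, *Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality*, SIAM J. Optim. 25 (2015), 622–646.
14. D. Shepard, *A two-dimensional interpolation function for irregularly-spaced data*, Proc. 23rd ACM National Conference, 1968, 517–524.

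## Appendix A. Full proof of Theorem 1.5

We use the notation of (3.2) and write $\rho_j=\rho\circ R^j$. The denominators vanish only at the four vertices of the square.

The function $\rho$ is homogeneous of degree zero in $(U,W,\frac5{33}z^2)$. So on bounded sets its derivatives of order $i$ are $O(|z|^{-2i})$. The derivatives of $g^{2r+2}$ of order at most $r$ are then $O(z^2)$, and $f$ extends to a $C^r$ function.

For $z>0$ we have $g>0$, and $f$ is a function of $g$ with positive derivative. It therefore suffices to study steepest descent on $g$. Note that $g\circ R=g$.

**Step 1: the stopping point near a corner.** At the origin, $\rho_1,\rho_2,\rho_3$ are analytic with values $0,\frac12,1$. Hence, with $\alpha=a/z^2$ and $\beta=b/z^2$,

$$g=z\,\big(G(\alpha,\beta)+E(a,b,z)\big),\qquad
G=\frac{93}{25}-\frac{(\beta+\frac8{33})^2}{(\beta+\frac8{33})^2+(\alpha+\frac18)^2+(\frac5{33})^2},$$

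where $E$ is analytic near the origin and $E(0)=0$. Put $h(\beta)=G(-\frac18,\beta)$ and $M(\beta)=2\beta-h/h'$. At $\beta=-\frac16$,

$$h=\frac{88}{25},\qquad h'=-\frac{33}{5}\cdot\frac{16}{25},\qquad h''=-\Big(\frac{33}5\Big)^2\frac{32}{125},$$

and therefore

$$M=\frac12,\qquad M'=1+\frac{hh''}{h'^2}=-\frac65.\tag{A.1}$$

For $p=(\epsilon,B,V,\mu)$ near $p_*=(0,-\frac16,-\frac23,1)$, consider the line

$$\Lambda_p(t)=\big(t,\ \epsilon^2(B+Vt),\ \epsilon(1-\mu t)\big).$$

The function $\epsilon^{-1}g(\Lambda_p(\epsilon^2s))$ extends analytically in $(p,s)$ near $(p_*,-\frac18)$. At $\epsilon=0$ it equals $G(s,B)$, which has a nondegenerate minimum at $s=-\frac18$.

So there is $\eta>0$ such that, for $p$ near $p_*$, this function has positive second derivative on $|s+\frac18|\le\eta$ and a unique stationary point $s(p)$ there. By the implicit function theorem, $s(p)$ is analytic, and it equals $-\frac18$ when $\epsilon=0$. Let $x(p)=\Lambda_p(\epsilon^2s(p))$.

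**Step 2: the map from one line to the next.** At $x(p)$, the quantities $\epsilon g_b$ and $g_z$ are analytic in $p$. At $\epsilon=0$ they equal $h'(B)<0$ and $h(B)-2Bh'(B)$. The gradient is also orthogonal to $(1,\epsilon^2V,-\epsilon\mu)$. For $\epsilon>0$, then, $-\nabla g(x(p))$ is a positive multiple of

$$\big(-\epsilon^2(V+\mu\tilde M),\ 1,\ -\epsilon\tilde M\big),$$

where $\tilde M(p)$ is analytic and equals $M(B)$ at $\epsilon=0$.

After applying $R$, the next search line has direction $(1,\epsilon^2(V+\mu\tilde M),-\epsilon\tilde M)$ and passes through

$$Rx(p)=\big(-1+\epsilon^2(B+V\epsilon^2s),\ -\epsilon^2s,\ \epsilon(1-\mu\epsilon^2s)\big),\qquad s=s(p).$$

This line is $\Lambda_{\Pi(p)}$ for a map $\Pi(p)=(\epsilon^+,B^+,V^+,\mu^+)$ that is analytic near $p_*$. The ratio $\epsilon^+/\epsilon$ is analytic too. At $\epsilon=0$, with $M=M(B)$,

$$\frac{\epsilon^+}{\epsilon}=1-M,\qquad B^+=\frac{V+\mu M+\frac18}{(1-M)^2},\qquad V^+=\frac{V+\mu M}{(1-M)^2},\qquad \mu^+=\frac{M}{1-M}.$$

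By (A.1), $\Pi(p_*)=p_*$. The Jacobian at $p_*$ is block triangular, with diagonal blocks $\frac12$ and

$$\frac{\partial(B^+,V^+,\mu^+)}{\partial(B,V,\mu)}=\begin{pmatrix}-4&4&2\\-8/5&4&2\\-24/5&0&0\end{pmatrix}.$$

The trace, the determinant and the sum of the principal $2\times2$ minors of this matrix are all zero. The Jacobian therefore has spectral radius $\frac12$. Hence $p_*$ has arbitrarily small open neighborhoods $\mathcal N$ with $\Pi(\mathcal N)\subset\mathcal N$, on which $\Pi^k\to p_*$. The sign of $\epsilon$ is preserved.

**Step 3: the search does not stop early.** Let $p$ be near $p_*$ with positive first coordinate. In this step only, write $\Pi(p)=(\epsilon,B,V,\mu)$. We show that $g$ has negative derivative along $\Lambda_{\Pi(p)}$ from $Rx(p)$ up to, but excluding, $x(\Pi(p))$.

By Step 1, it suffices to treat $t_0\le t\le-\epsilon^2(\frac18+\eta)$, where $t_0=-1+O(\epsilon^2)$ is the starting parameter. Primes denote derivatives in $t$. The estimates are uniform in $t$, and $o(1)$ refers to $p\to p_*$.

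Each $\rho_j$ has the form $1/(1+N)$, where $N=(W^2+H)/U^2$ is evaluated at the rotated point. Thus

$$\rho_j'=-\frac{N}{(1+N)^2}(\log N)',\qquad (\log N)'=\frac{2WW'+H'}{W^2+H}-\frac{2U'}{U}.$$

Throughout the interval, $H\asymp\epsilon^4$ and $H'=O(\epsilon^4)$.

*The corner of departure, $j=3$.* Here $W=-b+\frac18z^2$, so $W$ and $W'$ are $O(\epsilon^2)$. Also $U=1+t+\frac8{33}z^2$ has $U'=1+o(1)$, and it is positive at $t_0$ because $-\frac16+\frac8{33}>0$. So $(\log N)'=O(1)-2U'/U$. For a small constant $c>0$, this is negative when $t\le-1+c$. When $t\ge-1+c$ it is $O(1)$, and $N=O(\epsilon^4)$. Hence $\rho_3'\ge-o(1)$.

*The corner of arrival, $j=0$.* Here $U\asymp\epsilon^2$ and $U'=O(\epsilon^2)$. Also $W=t+\frac18z^2\le-\eta\epsilon^2/2$ and $W'=1+o(1)$, so $H=O(W^2)$. It follows that $(\log N)'\le O(1)-c'/|W|$ for a constant $c'>0$. For a small constant $c>0$, this is negative when $t\ge-c$. When $t\le-c$, we have $(\log N)'=O(1)$ and $1/N=O(\epsilon^4)$. Hence $\rho_0'\ge-o(1)$ throughout, and $\rho_0=o(1)$ for $t\le-\frac12$.

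*The other corners.* The functions $\rho_1$ and $\rho_2$ converge in $C^1$ to $t^2/(1+t^2)$ and $1/(1+(1+t)^2)$. Each limit has derivative at least $-3\sqrt3/8>-0.65$.

Combining these estimates gives

$$\frac{g'}{\epsilon}=-\mu\Big(5.22-\sum_j\rho_j\Big)-(1-\mu t)\sum_j\rho_j'\ \le\ \sum_j\rho_j-5.22+1.3\,(1-t)+o(1).$$

For $t\le-\frac12$ we have $\sum\rho_j\le0+\frac12+1+1+o(1)$, so the right side is at most $-0.12+o(1)$. For $t\ge-\frac12$ we have $\sum\rho_j\le1+\frac15+\frac45+1+o(1)$, so it is at most $-0.27+o(1)$. This proves the claim once $\mathcal N$ is small enough.

**Step 4: an open set of starting points.** Fix $p\in\mathcal N$ with positive first coordinate. By Steps 1 and 3, the first stationary point on the search ray from $Rx(p)$ is the nondegenerate minimizer $x(\Pi(p))$.

Nondegeneracy makes this stable under perturbation of the starting point. For every $x_0$ near $Rx(p)$, the search line is $\Lambda_{\tilde p}$ for some $\tilde p\in\mathcal N$ near $\Pi(p)$, and Curry's rule gives $x_1=x(\tilde p)$. Since $g\circ R=g$, Steps 2 and 3 give by induction

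$$x_{k+1}=R^{-k}\,x(\Pi^k(\tilde p)).$$

As $x(\Pi^k(\tilde p))\to0$, the sequence is bounded and its cluster points are the four vertices of the square. By Theorem 1.4(a), each of them is a singularity of $f$. ∎
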